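# HAM: Heat-Kernel Aligned Minimization for Global Optimality in Non-convex Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPAM method asks each client to solve a non-convex subproblem globally, but guarantees only a stationary point. We ask how close such clients can come to the *global* minimum on a ball of radius $R$ by exchanging $T$ bits. Let $\delta$ bound the norm, and $\tau$ the absolute trace, of the difference between client and population Hessians. In high dimension, the optimal error is

$$(1+o(1))\,\frac{R^2}{2/\delta+4\log T/\tau}.$$

No convexity, smoothness or growth condition is placed on the objective. The upper bound is attained by a two-round method (HAM), in which one client solves a subproblem and every other client sends one bit. It reaches error $\varepsilon$ with $d\exp((1+o(1))\tau R^2/(4\varepsilon))$ bits, which is linear in the dimension $d$. The lower bound covers all interactive protocols. With the linear corrections of SPAM, in contrast, improving on the error $\delta R^2/2$ by a constant factor takes exponentially many calls in $d$.

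## 1 Introduction

Cross-device federated learning trains one model over a population of devices that can only be sampled. Following Karagulyan, Shulgin, Sadiev and Richtárik [KSSR24], we consider

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)],\tag{1}$$

where the loss $f_\xi$ of client $\xi$ may be non-convex.

**Local training.** In SPAM [KSSR24], the sampled client computes a global minimizer of

$$f_\xi(y)+\langle g_k-\nabla f_\xi(x_k),\,y-x_k\rangle+\frac1{2\gamma}\|y-x_k\|^2,\tag{2}$$

where $g_k$ estimates $\nabla f(x_k)$. For $L$-smooth losses and $\gamma<1/L$, this problem is convex. SPAM assumes no smoothness, so its exact version treats each client as a global non-convex solver.

**Data heterogeneity.** The method relies on Hessian similarity, which constrains the differences $f_\xi-f$ and leaves $f$ arbitrary. Each client therefore sees the fine structure of $f$ through a smooth distortion. The linear term in (2) removes the first-order part of this distortion.

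**Communication bottleneck.** If clients can optimize globally, communication is the remaining obstacle to solving (1) globally. This leads to our question.

> *How much global optimality does a given amount of communication buy under Hessian similarity?*

### 1.1 Prior work

**SPAM and related methods.** SPAM reaches $\mathrm E\|\nabla f\|^2\le\varepsilon$ with communication of order $\varepsilon^{-3/2}$. For general non-convex losses, CE-LSGD [PWW+22], SABER [MLFV23], DANE+ [JRS24] and the recent analysis of SCAFFOLD [THS+26] also guarantee stationarity. The global guarantees we know under similarity, such as [SSZ14, KJ23], assume convexity or gradient domination. These methods correct the local loss by a linear term, as in DANE [SSZ14].

**Global optimization.** Minimizing a smooth function globally takes exponentially many local queries in $d$ [NY83]. The bit complexity of convex optimization was introduced in [TL87]. The need for nonlinear corrections has an analogue in combinatorial auctions, where nonlinear prices lead to exponential communication [NS06]. CORE [YZF+23] uses shared Gaussian vectors and a bound on the Hessian trace to compress gradients.

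**Tools.** Two ingredients of our method are borrowed. Importance sampling needs about $e^{\mathrm{KL}}$ samples [CD18]. A square wave correlated with a sinusoid compares two numbers using one bit [Bou12, SJ22]. Our hard instance combines nearly orthogonal directions, as in [Fel16], with softmax smoothing [Nes05]. Its information argument is a version of those for set disjointness and hidden coordinates [BJKS04, Sha14, BGM+16].

### 1.2 Contributions

- We propose HAM, which replaces the linear correction in (2) by a heat-kernel correction. At fixed accuracy and fixed similarity constants, it uses $O(d)$ bits.
- We prove a lower bound for all protocols that matches HAM, including the leading constant.
- We show that the oracle of SPAM cannot achieve this trade-off.

To our knowledge, the communication cost of global optimality has not previously been determined in this setting. Table 1 compares the guarantees.

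| Method | Correction | Guarantee | Cost |
|---|---|---|---|
| SPAM [KSSR24] | linear | stationarity | $O(\varepsilon^{-3/2})$ vectors |
| Any method with the SPAM oracle | linear | global error $0.49\,\delta R^2$ | needs $e^{\Omega(d)}$ calls |
| HAM | heat kernel | global error $\varepsilon$ | $d\,e^{(1+o(1))\tau R^2/(4\varepsilon)}$ bits |
| Any protocol, large $d$ | any | global error $\varepsilon$ | needs $e^{(1-o(1))\tau R^2/(4\varepsilon)}$ bits |

*Table 1. The last three rows are proved here.*

**Paper organization.** Section 2 gives the model and Section 3 presents HAM. Section 4 contains the lower bound, and Section 5 treats linear corrections. Section 6 concludes. Proofs are in the appendices.

## 2 Notation and assumptions

The losses are differentiable and jointly measurable, with $\mathrm E\nabla f_\xi=\nabla f$. We write $h_\xi:=f_\xi-f$. The starting point is the origin, $\mathbb B$ is the closed ball of radius $R$ around it, and $f_R:=\min_{\mathbb B}f$. Logarithms are natural, and $\sigma,\delta,\tau>0$.

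The first two assumptions are those of [KSSR24].

**Assumption 1 (Bounded variance).** For every $x$, $\mathrm E\|\nabla h_\xi(x)\|^2\le\sigma^2$.

**Assumption 2 (Hessian similarity).** For every $\xi$, the map $\nabla h_\xi$ is $\delta$-Lipschitz.

By Rademacher's theorem, $\nabla^2h_\xi$ then exists almost everywhere. We also keep track of its trace.

**Assumption 3 (Trace similarity).** For every $\xi$, $|\operatorname{tr}\nabla^2h_\xi|\le\tau$ almost everywhere.

Assumption 2 implies Assumption 3 with $\tau=d\delta$, but $\tau$ is often independent of $d$. For example, let $f_\xi(x)=r(x)+\log\sum_{u\in S_\xi}e^{\langle u,x\rangle}$, where $S_\xi$ is a private finite set of unit vectors and $r$ is any common differentiable function. Then $\sigma=\delta=\tau=1$ are valid constants.

**Definition 2.1 ($T$-bit protocol).** Clients are drawn independently from $\mathcal D$. Each knows its own loss and has unlimited computing power. All parties know the problem parameters and share a random seed. At each of at most $T$ steps, the seed and the transcript select a client, new or previously used, which publishes one bit. Finally, a client selected in the same way computes the output $\hat x$ from its loss, the seed and the transcript.

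Let $\mathcal R(T)$ be the infimum, over $T$-bit protocols, of the worst-case value of $\mathrm Ef(\hat x)-f_R$ under Assumptions 1–3. We will compare it with

$$\mathcal E(b):=\frac{R^2}{2/\delta+4b/\tau}.\tag{3}$$

## 3 HAM

A client that knew $h_\xi$ could minimize $f=f_\xi-h_\xi$ alone. SPAM approximates $h_\xi$ by a tangent plane. We first smooth $h_\xi$, and then take a tangent plane at a point that depends on $x$.

For $\zeta\sim\mathcal N(0,I)$, let $h^s(x):=\mathrm E\,h(x+s\zeta)$. Given $b>0$, set

$$c:=\frac{2\delta b}{\tau+2\delta b},\qquad s:=\frac{cR}{\sqrt{2b}},\qquad \mathcal Ph(x):=h^s(cx)+(1-c)\langle\nabla h^s(cx),x\rangle.\tag{4}$$

As $b\to0$, this becomes the tangent plane of $h$ at the origin. The analysis rests on the following bound.

**Proposition 3.1.** Under Assumptions 2 and 3, $|h_\xi(x)-\mathcal Ph_\xi(x)|\le\mathcal E(b)$ for all $\xi$ and all $x\in\mathbb B$.

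The proof is in Appendix A.1. The value $\mathcal Ph(x)$ is an integral against $\mathcal N(cx,s^2I)$. For every $x\in\mathbb B$, this law has relative entropy at most $b$ with respect to $\mathcal N(0,s^2I)$, in any dimension. One set of random probes can therefore serve the whole ball.

Fix $b\ge1$ and a precision parameter $Q\ge3$. Define

$$k:=\frac{(1-c)R}{s},\quad t:=2\sqrt{\log Q},\quad A:=Q(\sigma R+\delta R^2),\quad M:=\left\lceil dQ^4\log(6Q)\,e^{b+t\sqrt{2b}}\right\rceil.$$

Let $\mathcal Z\subset\mathbb B$ be an $(R/Q)$-net of $\mathbb B$ with at most $(3Q)^d$ points. For $z\in\mathcal Z$, put

$$L_z(\zeta):=\exp\Big(\frac{c\langle z,\zeta\rangle}s-\frac{c^2\|z\|^2}{2s^2}\Big),\qquad \omega_z(\zeta):=\frac{\langle\zeta-cz/s,\,z\rangle}R,$$

$$w_z(\zeta):=L_z(\zeta)\,\big(1+k\omega_z(\zeta)\big)\,\mathbf 1\{|\omega_z(\zeta)|\le t\}.$$

**Algorithm 1 (HAM).**

1. *The seed* provides independent $\zeta_m,\zeta_m'\sim\mathcal N(0,I)$ and $\theta_m\sim\mathsf{Unif}[0,2\pi]$ for $m=1,\dots,M$. Write
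$$\varphi_m(\xi):=\theta_m+\frac{f_\xi(s\zeta_m)-f_\xi(s\zeta'_m)}{A}.$$
2. *The server* samples $\xi_0,\xi_1,\dots,\xi_M\sim\mathcal D$.
3. *Each client $\xi_m$, $m\ge1$,* sends the bit $v_m:=\operatorname{sign}\cos\varphi_m(\xi_m)$.
4. *Client $\xi_0$* receives these bits and forms
$$\hat H(z):=\frac{\pi A}{2M}\sum_{m=1}^Mv_m\,\sin\big(\varphi_m(\xi_0)\big)\,w_z(\zeta_m),\qquad z\in\mathcal Z.$$
5. *Client $\xi_0$* outputs $\hat x$, where $(\hat x,\hat z)$ minimizes $f_{\xi_0}(y)-\hat H(z)$ over $y\in\mathbb B$ and $z\in\mathcal Z$ with $\|y-z\|\le R/Q$.

The function $f$ cancels in the phase difference $\varphi_m(\xi_0)-\varphi_m(\xi_m)$. This is why its size and regularity do not matter. As in SPAM, clients keep no state.

**Theorem 3.2 (HAM).** Under Assumptions 1–3, HAM is an $M$-bit protocol, and

$$\mathrm Ef(\hat x)-f_R\le\mathcal E(b)+56\Big(1+\frac\tau\delta\sqrt{2\log Q}\Big)\frac{\sigma R+\delta R^2}{Q}.$$

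The proof is in Appendix A.2. The corollaries below are proved in Appendix C.

**Corollary 3.3.** Fix $\sigma,\delta,\tau,R$ and let $\varepsilon\to0$. HAM reaches error $\varepsilon$ with

$$d\,\exp\Big((1+o(1))\frac{\tau R^2}{4\varepsilon}\Big)$$

bits, where the $o(1)$ term is uniform in $d$.

Under quadratic growth, restarts make the dependence on accuracy polynomial, for every ratio $\delta/\mu$.

**Corollary 3.4.** Suppose in addition that the set $X^\star$ of global minimizers meets $\mathbb B$, and that $f(x)-\min f\ge\frac\mu2\operatorname{dist}(x,X^\star)^2$ for all $x$. Let $0<r<R$, $0<\beta<1$ and $J:=\lceil\log_2(R/r)\rceil$. Then $J$ runs of HAM find a point within distance $r$ of $X^\star$ with probability at least $1-\beta$. They use

$$d\;e^{O(\tau/\mu)}\operatorname{poly}\big(\delta/\mu,\ \tau/\delta,\ \sigma/(\mu r),\ J/\beta\big)$$

bits.

## 4 Lower bound

Neither interaction nor repeated use of clients improves on the curve $\mathcal E$.

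**Theorem 4.1.** Let $T\ge1$, $0<\eta\le1/6$ and $b:=\log T+13\log(1/\eta)$. If $d\ge2b/\eta^2$ and $\sigma\ge2\mathcal E(b)/R$, then

$$\mathcal R(T)\ge(1-6\eta)\,\mathcal E(b).$$

The proof is in Appendix B. The condition on $\sigma$ holds whenever $\sigma\ge\delta R$. Combining the two theorems gives the main result.

**Corollary 4.2 (Exact trade-off).** Let $T\to\infty$, and allow the other parameters to depend on $T$. Suppose that $d/\log T\to\infty$, that $\sigma\ge\delta R$, and that $d$, $\sigma/(\delta R)$, $\tau/\delta$ and $\delta/\tau$ are at most $T^{o(1)}$. Then

$$\mathcal R(T)=(1+o(1))\,\frac{R^2}{2/\delta+4\log T/\tau}.$$

**Remark 4.1.** One exact proximal step on the population loss, with stepsize $\gamma$, guarantees error $R^2/(2\gamma)$. In this sense, $T$ bits are worth a stepsize of

$$\gamma=\frac1\delta+\frac{2\log T}{\tau}.$$

The first term is the scale of the stepsize restriction in SPAM. The second is what communication adds.

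**Remark 4.2.** With Assumptions 1 and 2 alone, we have $\tau=d\delta$. For $\sigma\ge\delta R$, Theorem 4.1 then shows that $e^{o(d)}$ bits leave an error of $(1-o(1))\delta R^2/2$. In general, $\tau/\delta$ takes the place of the dimension in the exponent.

## 5 Linear corrections

A *linear-correction method* may be adaptive and randomized, and its messages are unrestricted. It accesses sampled clients only through two kinds of calls:

- a call returning $f_\xi(x)$ and $\nabla f_\xi(x)$ at a chosen point $x$;
- a call returning the minimizers of $f_\xi(y)+\langle w,y\rangle+\frac\lambda2\|y\|^2$, over $\mathbb B$ or $\mathbb R^d$, for chosen $w$ and $\lambda\ge0$.

This class contains SPAM with exact proximal steps, for all stepsizes, momentum parameters and cohort sizes.

**Theorem 5.1.**

1. Under Assumptions 1 and 2, $n$ gradient calls and one minimization give expected error at most $\delta R^2/2+2\sigma R/\sqrt n$.
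2. Let $0<\eta\le1/8$ and $d\ge4/\eta$. For every linear-correction method with $K$ calls, there is an instance with $\tau=\delta$ and $\sigma=\delta R$ on which
$$\mathrm Ef(\hat x)-f_R\ge(1-7\eta)\Big(1-2(K+1)e^{-\eta^2d/4}\Big)\frac{\delta R^2}2.$$

The proof is in Appendix D. Linear corrections thus attain the endpoint $\mathcal E(0)$ and stall there. On the same class, HAM reaches any fixed fraction of $\delta R^2$ with $O(d)$ bits.

## 6 Conclusion

We determined how much global optimality a communication budget buys when clients have similar Hessians. The norm of the Hessian differences sets the error of a linear correction. Their trace sets the cost of improving on it.

**Limitations and future work.** The results concern communication only. HAM uses shared randomness, and its local subproblem is intractable in general. The exact constant is proved for $\log T\ll d\le T^{o(1)}$. We do not know the exact curve when $\log T$ is comparable to $d$, or whether the factor $d$ in Corollary 3.3 can be made additive.

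## A Analysis of HAM

### A.1 Proof of Proposition 3.1

Write $h=h_\xi$. Since $\nabla h$ is Lipschitz, Gaussian integration by parts gives

$$\frac{\partial}{\partial s}h^s(x)=\mathrm E\langle\nabla h(x+s\zeta),\zeta\rangle=s\,\mathrm E\operatorname{tr}\nabla^2h(x+s\zeta).$$

Hence $|h^s(x)-h(x)|\le\tau s^2/2$.

The map $\nabla h^s$ is $\delta$-Lipschitz, and $\mathcal Ph(x)$ is the first-order Taylor approximation of $h^s(x)$ around $cx$. So $|h^s(x)-\mathcal Ph(x)|\le\delta(1-c)^2R^2/2$ on $\mathbb B$. By (4), the two errors sum to

$$R^2\Big(\frac{\tau c^2}{4b}+\frac{\delta(1-c)^2}2\Big)=\frac{\delta\tau R^2}{2(\tau+2\delta b)}=\mathcal E(b).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

Write $h_m:=h_{\xi_m}$, and set

$$U:=\sigma R+\delta R^2,\qquad\kappa:=1+kt,\qquad H(z):=\mathcal Ph_0(z)-h_0^s(0).$$

Since $k=\tau/(\delta\sqrt{2b})$ and $b\ge1$, we have $\kappa\le1+(\tau/\delta)\sqrt{2\log Q}$. Exchanges of client and Gaussian expectations are justified by

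$$|h_\xi(x)|\le|h_\xi(0)|+\|\nabla h_\xi(0)\|\|x\|+\delta\|x\|^2/2.$$

The next lemma is proved in Appendix E.1.

**Lemma A.1.** $\mathrm E\max_{z\in\mathcal Z}|\hat H(z)-H(z)|\le27\kappa U/Q$.

Let $\rho:=h_0-\mathcal Ph_0$. For every pair $(y,z)$ feasible in Step 5,

$$f_{\xi_0}(y)-\hat H(z)=f(y)+h_0^s(0)+\rho(z)+[h_0(y)-h_0(z)]+[H(z)-\hat H(z)].$$

The first bracket has absolute value at most $(\|\nabla h_0(0)\|+\delta R)R/Q$, whose expectation is at most $U/Q$.

Fix a minimizer $x^\star$ of $f$ on $\mathbb B$ and a net point $z^\star$ within $R/Q$ of it. Comparing $(\hat x,\hat z)$ with $(x^\star,z^\star)$ gives

$$f(\hat x)-f_R\le\rho(z^\star)-\rho(\hat z)+\Xi,\qquad \Xi\ge0,\qquad\mathrm E\,\Xi\le\frac{2U+54\kappa U}Q\le\frac{56\kappa U}Q.\tag{5}$$

The point $z^\star$ is deterministic, $\mathcal P$ is linear, and $\mathrm Eh_0=0$. Therefore $\mathrm E\rho(z^\star)=0$. Proposition 3.1 gives $-\rho(\hat z)\le\mathcal E(b)$. Taking expectations in (5) proves the theorem. $\blacksquare$

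## B Proof of Theorem 4.1

We use the following lemma, proved in Appendix E.2.

**Lemma B.1.** Let $N\ge1$ and $0<\eta<1$. Under $\mathrm P_j$, each client independently holds a set $S\subseteq[N]$ that contains $j$ and contains each other index independently with probability $\eta$. If $\hat\jmath$ is determined by the seed and a transcript of at most $T'$ bits, then

$$\frac1N\sum_{j=1}^N\mathrm P_j(\hat\jmath=j)\le\frac1N+\frac3\eta\sqrt{\frac{T'}N}.$$

**Directions.** Let $N:=\lceil T\eta^{-12}\rceil$, so that $N+1\le e^b\le e^{d\eta^2/2}$. A uniform vector in $\{\pm d^{-1/2}\}^d$ has inner product greater than $\eta$ with a fixed unit vector with probability at most $e^{-d\eta^2/2}$. A greedy choice therefore gives unit vectors $u_1,\dots,u_N$ with $\langle u_i,u_l\rangle\le\eta$ for $i\ne l$. Put $u_0:=0$.

**Losses.** Write $\mathcal E:=\mathcal E(b)$ and $a:=2\mathcal E/R\le\sigma$. For $S\subseteq[N]$, define

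$$\ell_S(x):=\frac{a^2}\tau\log\sum_{i\in S\cup\{0\}}e^{(\tau/a)\langle u_i,x\rangle},\qquad\psi_S(x):=\min_y\Big\{\ell_S(y)+\frac\delta2\|y-x\|^2\Big\}.$$

Under the softmax weights, $\nabla\ell_S$ is $a$ times the mean of the $u_i$, and $\nabla^2\ell_S$ is $\tau$ times their covariance. Thus $\|\nabla\ell_S\|\le a$, $\nabla^2\ell_S\succeq0$ and $\operatorname{tr}\nabla^2\ell_S\le\tau$.

Let $y$ be the minimizer defining $\psi_S(x)$, and let $C:=\nabla^2\ell_S(y)$. The implicit function theorem gives $\nabla\psi_S(x)=\nabla\ell_S(y)$ and $\nabla^2\psi_S(x)=C(I+C/\delta)^{-1}$. Consequently,

$$\|\nabla\psi_S\|\le a,\qquad0\preceq\nabla^2\psi_S\preceq\delta I,\qquad0\le\operatorname{tr}\nabla^2\psi_S\le\tau.\tag{6}$$

By mollification, choose a smooth function $\Phi$ that is uniformly within $\eta\mathcal E/2$ of $x\mapsto a\min_{i\in[N]}\|x-Ru_i\|$. The client holding $S$ has loss $f_S:=\Phi-\psi_S$.

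Instance $j$ draws $S$ from $\mathrm P_j$. With $\bar\psi:=\mathrm E_j\psi_S$, we have $f=\Phi-\bar\psi$ and $h_S=\bar\psi-\psi_S$. Both $\psi_S$ and $\bar\psi$ satisfy (6), which gives Assumptions 2 and 3. The variance of $\nabla\psi_S$ is at most $a^2$, which gives Assumption 1.

**The gap.** Since $j\in S$, we have $\ell_S(y)\ge a\langle u_j,y\rangle$. Hence

$$\bar\psi(Ru_j)\ge aR-\frac{a^2}{2\delta}.$$

For $i\ne j$, we have $\psi_S(Ru_i)\le\ell_S(Ru_i)\le aR(\mathbf 1\{i\in S\}+\eta)+a^2b/\tau$. Hence

$$\bar\psi(Ru_i)\le2\eta aR+\frac{a^2b}\tau.$$

By (3), $1/(2\delta)+b/\tau=R^2/(4\mathcal E)$. Therefore

$$\bar\psi(Ru_j)-\bar\psi(Ru_i)\ge(1-2\eta)aR-\frac{a^2R^2}{4\mathcal E}=(1-4\eta)\mathcal E.$$

Let $Ru_{\hat\jmath}$, with $\hat\jmath\in[N]$, be nearest to the output $\hat x$. As $\bar\psi$ is $a$-Lipschitz, $f(\hat x)\ge-\bar\psi(Ru_{\hat\jmath})-\eta\mathcal E/2$. Also $f_R\le f(Ru_j)\le-\bar\psi(Ru_j)+\eta\mathcal E/2$. Thus

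$$f(\hat x)-f_R\ge(1-4\eta)\mathcal E\,\mathbf 1\{\hat\jmath\ne j\}-\eta\mathcal E.\tag{7}$$

**Reduction.** Let the output client also publish $\hat\jmath$. The transcript then has at most $T':=T+\lceil\log_2N\rceil\le T+2\sqrt N$ bits, so $T'/N\le3\eta^6$. By Lemma B.1, some $j$ satisfies

$$\mathrm P_j(\hat\jmath=j)\le\eta^{12}+3\sqrt3\,\eta^2\le\eta.$$

On that instance, (7) gives expected error at least $[(1-4\eta)(1-\eta)-\eta]\mathcal E\ge(1-6\eta)\mathcal E$. $\blacksquare$

## C Complexity analysis

### C.1 Proof of Corollary 3.3

Take $b=\tau R^2/(4(\varepsilon-\varepsilon^2))$ and $Q=\varepsilon^{-3}$. Then $\mathcal E(b)\le\varepsilon-\varepsilon^2$. For small $\varepsilon$, the second term in Theorem 3.2 is at most $\varepsilon^2$. Finally,

$$\log(M/d)=b+O\big(\sqrt{b\log Q}+\log Q\big)=(1+o(1))\frac{\tau R^2}{4\varepsilon}.\qquad\blacksquare$$

### C.2 Proof of Corollary 3.4

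Take $b=\max\{1,32\tau/\mu\}$. Suppose the current ball has radius $R'\ge r$ and meets $X^\star$. By (5) and Proposition 3.1,

$$f(\hat x)-\min f\le\frac{\tau R'^2}{2b}+\Xi\le\frac{\mu R'^2}{64}+\Xi.$$

By Markov's inequality, some $Q\ge4$ that is polynomial in the listed quantities ensures $\Xi\le\mu R'^2/64$ with probability at least $1-\beta/J$. On this event, $\operatorname{dist}(\hat x,X^\star)\le R'/4$, and so $\operatorname{dist}(\hat z,X^\star)\le R'/2$.

The client publishes $\hat z$ using $\lceil d\log_2(3Q)\rceil$ bits. We restart with fresh clients on the ball of radius $R'/2$ around $\hat z$. A union bound over the $J$ runs gives the claimed accuracy. The bit count follows from $t\sqrt{2b}\le b+2\log Q$. $\blacksquare$

### C.3 Proof of Corollary 4.2

For $b,b'>0$, the ratio $\mathcal E(b')/\mathcal E(b)$ lies between $1$ and $b/b'$. Fix $0<\eta\le1/16$.

For large $T$, Theorem 4.1 applies with $b=\log T+O(1)$. It gives $\liminf\mathcal R(T)/\mathcal E(\log T)\ge1-6\eta$.

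For the upper bound, take $Q=T^{\eta^2}$ and $b=(1-8\eta)\log T$. For large $T$,

$$\log M\le\big(1-8\eta+4\eta^2+\sqrt8\,\eta+o(1)\big)\log T\le\log T.$$

The second term in Theorem 3.2 is at most $\delta R^2T^{-\eta^2+o(1)}$, while $\mathcal E(\log T)\ge\delta R^2T^{-o(1)}$. Hence $\limsup\mathcal R(T)/\mathcal E(\log T)\le1/(1-8\eta)$. Let $\eta\to0$. $\blacksquare$

## D Proof of Theorem 5.1

**Part 1.** Let $g$ be the average of $n$ client gradients at the origin, and put $e:=g-\nabla f(0)$. A further client minimizes, over $\mathbb B$,

$$f_\xi(y)+\langle g-\nabla f_\xi(0),y\rangle=f(y)+h_\xi(0)+\rho(y)+\langle e,y\rangle,$$

where $\rho(y):=h_\xi(y)-h_\xi(0)-\langle\nabla h_\xi(0),y\rangle$. On $\mathbb B$ we have $\rho\ge-\delta R^2/2$, and $\rho$ has mean zero at a fixed minimizer of $f$. Comparing with that minimizer and using $\mathrm E\|e\|\le\sigma/\sqrt n$ proves the claim.

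**Part 2.** Let $n:=\lceil1/\eta\rceil\le d/2$. Let $\phi(r)$ equal $\delta r^2/2$ for $|r|\le R$ and $\delta R(|r|-R/2)$ otherwise. A client is a uniform index $i\in[n]$, with

$$h_i(x):=-\phi(x_i)+\frac1n\sum_{l\le n}\phi(x_l).$$

These functions have mean zero and satisfy Assumptions 1–3 with $\sigma=\delta R$ and $\tau=\delta$.

Draw $u$ uniformly from the unit sphere of $\operatorname{span}(e_{n+1},\dots,e_d)$. Let $O_u\subset\mathbb B$ be the open ball with center $(1-\eta)Ru$ and radius $\eta R$. Put $\varepsilon:=(1-7\eta)\delta R^2/2$. Choose $f\le0$ smooth, zero outside $O_u$, and with minimum $-\varepsilon$.

Call a vector $w$ *good* if $|\langle w,u\rangle|\le\eta\|w\|$. A good point lies outside $O_u$, so a value or gradient call there has the same answer as for $f\equiv0$. We show that this also holds for a minimization call with good $w$.

Let $y\in O_u$ and $r:=\|y\|\ge(1-2\eta)R$. Then

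$$\langle w,y\rangle\ge-2\eta R\|w\|,\qquad h_i(y)\ge-\eta^2\delta R^2/2.$$

Choose $\varsigma\in\{\pm1\}$ with $\varsigma w_i=|w_i|$, and a unit vector $v\perp e_i$ with $\langle w,v\rangle=\|w-w_ie_i\|$. The point

$$y':=-r\big(\sqrt{1-9\eta^2}\,\varsigma e_i+3\eta v\big)$$

has norm $r$. It satisfies $\langle w,y'\rangle\le-3\eta r\|w\|\le-2\eta R\|w\|$ and

$$h_i(y')\le-\frac{\delta r^2}2(1-9\eta^2-\eta)\le-\frac{\delta R^2}2(1-5\eta-9\eta^2).$$

Replacing $y$ by $y'$ therefore lowers $h_i+\langle w,\cdot\rangle+\frac\lambda2\|\cdot\|^2$ by at least $(1-5\eta-10\eta^2)\delta R^2/2>\varepsilon$. So no minimizer lies in $O_u$, whether or not $f$ is added. The two objectives agree outside $O_u$, and hence have the same minimizers.

Now run the method on $f\equiv0$. Its $K$ query vectors and its output are independent of $u$. By concentration on the sphere, each fails to be good with probability at most $2e^{-\eta^2(d-n)/2}\le2e^{-\eta^2d/4}$. If all are good, the run on $f$ is identical and has error $\varepsilon$. The error is never negative, so averaging over $u$ proves the claim. $\blacksquare$

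## E Proofs of the technical lemmas

### E.1 Proof of Lemma A.1

Let $\mathrm E_0$ denote expectation given $\xi_0$. Conditionally on $\xi_0$, $\hat H(z)$ is the average of $M$ independent copies of $Yw_z(\zeta)$, where

$$Y:=\frac{\pi A}2\,v_1\sin\varphi_1(\xi_0),\qquad(\zeta,\zeta'):=(\zeta_1,\zeta_1').$$

**Step 1: one bit.** We have $\varphi_1(\xi_0)-\varphi_1(\xi_1)=D/A$, with

$$D:=[h_0(s\zeta)-h_0(s\zeta')]-[h_1(s\zeta)-h_1(s\zeta')].$$

For a uniform angle $\varphi$, $\mathrm E[\operatorname{sign}(\cos\varphi)\sin(\varphi+x)]=\frac2\pi\sin x$. So the average of $Y$ over $\theta_1$ is $A\sin(D/A)$. Also $|Y|\le2A$.

**Step 2: change of measure.** Weighting by $L_z$ shifts $\zeta$ by $cz/s$. This shift turns $\omega_z$ into $\omega:=\langle\zeta,z\rangle/R$, a centered Gaussian of variance at most one. It turns $D$ into

$$D_z:=[h_0(cz+s\zeta)-h_0(s\zeta')]-[h_1(cz+s\zeta)-h_1(s\zeta')].$$

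Hence

$$\mathrm E_0\hat H(z)=\mathrm E_0\big[A\sin(D_z/A)\,(1+k\omega)\,\mathbf 1\{|\omega|\le t\}\big].\tag{8}$$

Gaussian integration by parts and $ks/R=1-c$ give $\mathrm E_0[h_0(cz+s\zeta)(1+k\omega)]=\mathcal Ph_0(z)$. Moreover, $\mathrm Eh_1=0$ and $\zeta'$ is independent of $\omega$. Therefore

$$H(z)=\mathrm E_0[D_z(1+k\omega)].\tag{9}$$

**Step 3: second moment.** Let $G_\xi^2:=\mathrm E_\zeta\|\nabla h_\xi(s\zeta)\|^2$, so that $\mathrm EG_\xi^2\le\sigma^2$. Assumption 2 gives

$$|h_\xi(cz+s\zeta)-h_\xi(s\zeta)|\le R\|\nabla h_\xi(s\zeta)\|+\delta R^2/2.$$

The Gaussian Poincaré inequality, $\operatorname{Var}F(\zeta)\le\mathrm E\|\nabla F(\zeta)\|^2$, gives

$$\mathrm E_{\zeta,\zeta'}\big(h_\xi(s\zeta)-h_\xi(s\zeta')\big)^2\le2s^2G_\xi^2\le R^2G_\xi^2.$$

By the triangle inequality in $L^2$, for every $z$,

$$(\mathrm E_0D_z^2)^{1/2}\le W:=2RG_{\xi_0}+2\sigma R+\delta R^2,\qquad\mathrm EW^2\le16U^2.$$

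**Step 4: bias.** We have $t\ge2$, $e^{-t^2/2}=Q^{-2}$ and $\mathrm P(|\omega|>r)\le2e^{-r^2/2}$. Using symmetry and integrating the tail,

$$\mathrm E\big[(1+k\omega)^2\mathbf 1\{|\omega|>t\}\big]\le\frac{2+k^2(2t^2+4)}{Q^2}\le\frac{4\kappa^2}{Q^2}.$$

Subtract (9) from (8). Use $|\sin x-x|\le x^2$ on $\{|\omega|\le t\}$, and Cauchy–Schwarz on the complement. This gives

$$\max_z|\mathrm E_0\hat H(z)-H(z)|\le\frac{\kappa W^2}A+\frac{2\kappa W}Q.$$

As $A=QU$, the right side has expectation at most $24\kappa U/Q$.

**Step 5: fluctuation.** By (4),

$$L_z=\exp\Big(\sqrt{2b}\,\omega_z+b\,\frac{\|z\|^2}{R^2}\Big).$$

So $L_z\le\Lambda:=e^{b+t\sqrt{2b}}$ wherever $w_z\ne0$. Since $\mathrm EL_z=1$,

$$|Yw_z|\le2A\Lambda\kappa,\qquad\mathrm E_0(Yw_z)^2\le4A^2\Lambda\kappa^2.$$

We use Bernstein's maximal inequality [BLM13, Chapter 2]. Consider $n$ averages, each of $M$ independent centered variables that are bounded by $K$ and have variance at most $v$. Their expected maximum is at most $\sqrt{2v\log n/M}+K\log n/(3M)$.

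Here $n=2|\mathcal Z|\le(6Q)^d$, so $M\ge Q^4\Lambda\log n$. With $K=4A\Lambda\kappa$ and $Q\ge3$, we obtain

$$\mathrm E_0\max_z|\hat H(z)-\mathrm E_0\hat H(z)|\le\frac{\sqrt8A\kappa}{Q^2}+\frac{4A\kappa}{3Q^4}\le\frac{3\kappa U}Q.$$

Adding the bound of Step 4 proves the lemma. $\blacksquare$

### E.2 Proof of Lemma B.1

It suffices to prove the bound for a fixed seed. The protocol is then deterministic and involves finitely many clients. Let $X_m\in\{0,1\}^N$ be the indicator vector of the set held by client $m$. Let $\mathrm P_*$ be the law under which all entries $X_{mj}$ are independent Bernoulli$(\eta)$.

The inputs that produce a given transcript $\Pi$ form a product set $\prod_mA_m$. Hence the $X_m$ remain independent under $\mathrm P_*$ given $\Pi$. Define $y_{mj}:=\mathrm P_*(X_{mj}=1\mid\Pi)/\eta-1$. By Bayes' rule,

$$\frac{\mathrm P_j(\Pi)}{\mathrm P_*(\Pi)}=\prod_m(1+y_{mj}).$$

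Relative entropy with respect to a product law dominates the sum of the marginal relative entropies. Together with Pinsker's inequality, this gives

$$2\eta^2\sum_jy_{mj}^2\le\log\frac1{\mathrm P_*(X_m\in A_m)}.$$

Summed over $m$, the right side equals $\log(1/\mathrm P_*(\Pi))$, whose expectation is at most $T'\log2$. With $V_j:=\mathrm E_*\sum_my_{mj}^2$, we get

$$\sum_jV_j\le T'/\eta^2.\tag{10}$$

For $m\ne m'$, conditional independence gives

$$\mathrm E_*[y_{mj}y_{m'j}]=\mathrm E_*\big[(X_{mj}/\eta-1)(X_{m'j}/\eta-1)\big]=0.$$

Thus $\mathrm E_*(\sum_my_{mj})^2=V_j$.

Any numbers $y_m\ge-1$ satisfy

$$\Big(1-\prod_m(1+y_m)\Big)_+\le\Big|\sum_my_m\Big|+4\sum_my_m^2.$$

Indeed, if some $y_m<-1/2$, the right side exceeds one. Otherwise the claim follows from $\log(1+y)\ge y-y^2$ and $1-e^x\le-x$.

The total variation distance between the transcript laws under $\mathrm P_j$ and $\mathrm P_*$ is therefore at most $\min\{1,\sqrt{V_j}+4V_j\}\le3\sqrt{V_j}$. Hence

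$$\mathrm P_j(\hat\jmath=j)\le\mathrm P_*(\hat\jmath=j)+3\sqrt{V_j}.$$

Averaging over $j$ and applying Jensen's inequality with (10) proves the lemma. $\blacksquare$
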